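\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\hull}[1]{\langle #1\rangle}
\newcommand{\doW}{[\vec W\gets\vec w]}

\title{The Statistical Content of the\\ Halpern-Pearl Definition of Causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Definitions of actual causality are usually judged by their verdicts on examples. Here Halpern's modification of the Halpern-Pearl (HP) definition is characterized by a statistical principle, and is used as a basis for inference about type causality. The setting is that of finite recursive models in which each variable has its own independent exogenous input. It is shown that (a) a definition whose verdicts depend only on the equations of the case at hand satisfies a version of Reichenbach's common cause principle, which also covers correlations under idle interventions, if and only if it names a conjunct of every modified HP cause; (b) the mutual information of two variables is at most the expected surprisal of the exogenous inputs of their actual common causes; (c) if an acyclic graph records the actual direct causes and actual hidden common causes in all but a fraction $\epsilon$ of cases, then each of its d-separations holds up to $\epsilon$ in total variation; and (d) when $\epsilon=0$ and the observed distribution is positive, a polynomial-time criterion determines exactly which causal effects such a graph identifies. The criterion is strictly more demanding than the classical one. In particular, the front-door formula can fail.
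\end{abstract}

\section{Introduction}

Two theories of causality have been built on structural equations. The theory of \emph{type causality} is about populations. It explains correlations and predicts the results of interventions \citep{Pearl00}. The theory of \emph{actual causality} is about single cases. It says what caused this fire or that accident \citep{HP01,HP05}. The two have been held to very different standards. The first comes with soundness and completeness theorems, while the second is tested mainly against intuitions about stories. When \citet{Halpern15} introduced the modified HP definition, he remarked that he would have liked a theorem showing some variant of the definition to be the right one, but saw no way of getting it. \citet{Glymour10} argue that no stock of examples can take the place of such a theorem.

A population is made up of cases, however, and this suggests a test. According to \citet{Reichenbach56}, if two events are correlated, then one causes the other or they have a common cause. If actual causes are what make things happen, then they ought to account for the correlations. Consider the following variant of Halpern and Pearl's forest-fire story:
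\begin{quote}
A dry forest and a damp forest adjoin. Each summer, independently, there may be lightning and there may be arson. Either one burns the dry forest. It takes both to burn the damp forest.
\end{quote}
The two fires are positively correlated. But whenever both occur, the first is overdetermined, so they have no but-for cause in common. If actual causality were but-for causality, this would be a correlation with no causal explanation in any of its instances. Several more refined definitions fail in the same way. On the modified HP definition, the lightning is part of a cause of both fires.

In this paper, I determine what actual causality implies about statistics and interventions. I work with finite recursive models in which each variable has its own independent exogenous input. There are three main results.

The first (Theorem~\ref{thm:cc}) concerns definitions whose verdicts depend only on the equations of the case at hand. I formulate Reichenbach's principle for such definitions. The common cause is required to be a source of chance variation, and the principle also covers correlations under an intervention that is idle whenever both events occur. A definition satisfies the principle if and only if it names at least one conjunct of every modified HP cause. Thus, the modified HP causes are exactly the minimal sets that no such definition can ignore. Moreover, the qualitative principle implies a sharp quantitative one: the mutual information of two variables is at most the expected surprisal of the exogenous inputs of their actual common causes.

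The second result (Theorem~\ref{thm:markov}) concerns graphs. Suppose that an acyclic graph records the actual direct causes and actual hidden common causes of the observed variables in all but a fraction $\epsilon$ of cases. Then every conditional independence given by d-separation holds up to $\epsilon$ in total variation. The bound does not depend on the size of the model, whose ordinary causal graph may be complete.

The third result (Theorem~\ref{thm:id}) says exactly which causal effects are identified by such a graph, when $\epsilon=0$ and the observed distribution is positive. The answer is the classical criterion together with one new condition on pairs of variables. That condition holds in every graph without hidden common causes, and fails in the front-door graph.

These results do not come from applying the usual Markov theorem case by case. Which variables are causes is itself a matter of chance, and conditioning on it can destroy the independence of the exogenous variables. The main tool is instead the lemma behind Reimer's proof of the van den Berg--Kesten conjecture \citep{BK85,Reimer00}.

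Section~\ref{sec:def} reviews the modified definition. Section~\ref{sec:cc} proves the characterization, and Section~\ref{sec:examples} applies it to examples. Section~\ref{sec:graphs} treats d-separation and identification. Related work is discussed in Section~\ref{sec:compare} and open questions in Section~\ref{sec:conclusion}. The longer proofs are in the appendix.

\section{Causal models and the modified definition}\label{sec:def}

\subsection{Cases and populations}

A \emph{causal model} $M$ has a finite set $\V$ of endogenous variables. Each $Z\in\V$ has an exogenous variable $U_Z$ of its own, and an equation giving $Z$ as a function of $U_Z$ and other endogenous variables. All ranges are finite. All models are \emph{recursive}: $\V$ can be ordered so that each equation mentions only earlier endogenous variables.

A \emph{context} $u=(u_Z)_{Z\in\V}$ gives values to the exogenous variables. I call $(M,u)$ a \emph{case}. The \emph{equations of the case} are obtained by substituting $u$ into the equations of $M$. Their unique solution gives the \emph{actual values} of the variables.

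A \emph{population} is a pair $(M,\Pr)$, where $\Pr$ is a distribution on contexts under which the $U_Z$ are independent and every context has positive probability. This is the usual Markovian assumption \citep{Pearl00}. It requires any factor shared by two equations to be endogenous, although that factor need not be observed. A variable is \emph{chancy} if its equation, after substitution, is not the same in all contexts. The \emph{surprisal} at $Z$ in context $u$ is
\[
h_Z(u)=-\log_2\Pr(U_Z=u_Z).
\]
If the equation for $Z$ is $Z=U_Z$, this is just the surprisal of the actual value of $Z$.

\subsection{The definition of causality}

Throughout, $\varphi$ and $\psi$ are Boolean combinations of events $Z=z$ with $Z\in\V$. The intervention $\vec W\gets\vec w$ replaces the equations for $\vec W$ by constants, giving the model $M_{\vec W\gets\vec w}$. I write $(M,u)\models\doW\varphi$ if $\varphi$ holds in that model in context $u$. The probability of a formula is that of the set of contexts where it holds. An intervention is \emph{idle} in $u$ if $(M,u)\models\vec W=\vec w$. An idle intervention changes the value of no variable.

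\begin{definition}[\citealp{Halpern15}]\label{def:hp}
$\vec X=\vec x$ is a \emph{modified HP cause} of $\varphi$ in $(M,u)$ if:
\begin{description}
\item[AC1.] $\vec X=\vec x$ and $\varphi$ both hold in $(M,u)$.
\item[AC2(a$^m$).] For some setting $\vec x'$, and some $\vec W$ disjoint from $\vec X$ with actual value $\vec w$, we have $(M,u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\varphi$.
\item[AC3.] No proper subset of $\vec X$ satisfies AC1 and AC2(a$^m$).
\end{description}
\end{definition}

The triple $(\vec W,\vec w,\vec x')$ is a \emph{witness}. Since $\vec x$ is determined by the case, I identify a cause with its set of variables. Its members are \emph{parts} of a cause.

\begin{lemma}\label{lem:basic}
Suppose that $(M,u)\models\varphi$.
\begin{enumerate}
\item[(a)] A modified HP cause $\vec X=\vec x$ of $\varphi$ is nonempty, and in any witness, $\vec x'$ differs from $\vec x$ in every coordinate.
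\item[(b)] Let $K\subseteq\V$ meet every modified HP cause of $\varphi$ in $(M,u)$. Let $\vec W\gets\vec w$ be any intervention that gives the variables in $\vec W\cap K$ their actual values in $(M,u)$. If $u'_Z=u_Z$ for all $Z\in K-\vec W$, then $(M,u')\models\doW\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The empty set fails AC2(a$^m$), because an idle intervention changes nothing. A variable on which $\vec x'$ and $\vec x$ agree could be moved from $\vec X$ to $\vec W$, contradicting AC3.

(b) Let $s$ be the solution of $M_{\vec W\gets\vec w}$ in context $u'$. Now take context $u$, set $\V-K$ as in $s$, and hold $\vec W\cap K$ at its actual values. The remaining variables, those in $K-\vec W$, have the same equations in $u$ and $u'$, so the solution is again $s$. If $\varphi$ were false in $s$, then $\V-K$ would satisfy AC1 and AC2(a$^m$). It would then contain a cause, and that cause would miss $K$.
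\end{proof}

\section{The common cause principle}\label{sec:cc}

By a \emph{definition of causality} I mean a function $\kappa$ that assigns a set $\kappa(M,u,\varphi)\subseteq\V$ to each case and each $\varphi$ true in it. This is the set of variables whose actual values are counted as causes, or parts of causes, of $\varphi$. I assume only that $\kappa$ depends on $(M,u)$ through the endogenous variables, their ranges, and the equations of the case. Note that Definition~\ref{def:hp} lets an event be a cause of itself. So having a common cause includes the possibility that one event causes the other.

\begin{definition}\label{def:cc}
A definition $\kappa$ satisfies the \emph{common cause principle} (CC) if the following holds for every population, all $\varphi$ and $\psi$, and every intervention $\vec W\gets\vec w$, possibly empty. Suppose that
\begin{description}
\item[CC1.] $\Pr(\doW(\varphi\wedge\psi))>\Pr(\doW\varphi)\Pr(\doW\psi)$, and
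\item[CC2.] the intervention is idle in every context where $\doW(\varphi\wedge\psi)$ holds.
\end{description}
Then there is a context $u$ satisfying $\varphi\wedge\psi\wedge\vec W=\vec w$ such that $\kappa(M,u,\varphi)\cap\kappa(M,u,\psi)$ contains a chancy variable.
\end{definition}

For $\vec W=\emptyset$, CC says that positively correlated events have a common cause on at least one occasion when both occur. The cause must be a place where chance enters the model. A fixed background condition, such as the presence of oxygen, explains no correlation. For $\vec W\ne\emptyset$, CC asks the same of a correlation found in an experiment, provided that every joint occurrence in the experiment is a case that the experimenter did not disturb.

To state the quantitative version, fix a population and formulas $\varphi_1,\ldots,\varphi_k$. In a context $u$ where they all hold, let $m_Z(u)$ be the number of $j$ with $Z\in\kappa(M,u,\varphi_j)$, and let
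\[
\sigma(u)=\sum_{Z\in\V}(m_Z(u)-1)^+\,h_Z(u),
\]
where $t^+=\max(t,0)$. For $k=2$, this is the total surprisal at the common causes.

\begin{theorem}\label{thm:cc}
For a definition of causality $\kappa$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\kappa$ satisfies CC.
\item[(b)] In every case, and for every $\varphi$ true in it, $\kappa(M,u,\varphi)$ meets every modified HP cause of $\varphi$.
\item[(c)] For every population, all $\varphi_1,\ldots,\varphi_k$, and every intervention $\vec W\gets\vec w$,
\begin{equation}\label{eq:main}
\sum_{u\,:\,(M,u)\models\varphi_1\wedge\cdots\wedge\varphi_k\wedge\vec W=\vec w}\Pr(u)\,2^{-\sigma(u)}\ \le\ \prod_{j=1}^k\Pr(\doW\varphi_j).
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses an inequality for finite product spaces $\Omega=\prod_i\Omega_i$. A set $S$ of coordinates \emph{certifies} an event $E$ at $u$ if every point that agrees with $u$ on $S$ lies in $E$.

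\begin{lemma}\label{lem:overlap}
Let $\mu=\prod_i\mu_i$ be a product distribution with full support on $\Omega$, and let $B,E_1,\ldots,E_k\subseteq\Omega$. Suppose that for each $u\in B$ and each $j$, the set $S_j(u)$ certifies $E_j$ at $u$. Let $m_i(u)$ be the number of $j$ with $i\in S_j(u)$. Then
\[
\sum_{u\in B}\mu(u)\prod_i\mu_i(u_i)^{(m_i(u)-1)^+}\le\prod_{j=1}^k\mu(E_j).
\]
\end{lemma}

For disjoint certificates, this is the van den Berg--Kesten--Reimer inequality. The version with overlaps is derived from Reimer's lemma in Appendix~\ref{app:overlap}.

\begin{proof}[Proof of Theorem~\ref{thm:cc}]
To see that (b) implies (c), let $E_j$ be the set of contexts satisfying $\doW\varphi_j$, and let $B$ be the range of the sum in (\ref{eq:main}). For $u\in B$ the intervention is idle, so by Lemma~\ref{lem:basic}(b), $\kappa(M,u,\varphi_j)$ certifies $E_j$ at $u$. Now apply Lemma~\ref{lem:overlap}.

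Next assume (c), and suppose that CC1 and CC2 hold but the conclusion of CC fails. For each $Z$ that is not chancy, merge the values of $U_Z$ into one. This changes neither the verdicts of $\kappa$ nor the probability of any formula, and it makes $h_Z=0$. So $\sigma=0$ in every context satisfying $\varphi\wedge\psi\wedge\vec W=\vec w$. By CC2, these are exactly the contexts satisfying $\doW(\varphi\wedge\psi)$. Hence (\ref{eq:main}) contradicts CC1. This shows that (c) implies (a).

Finally, assume (a). Let $\vec X=\vec x$ be a modified HP cause of $\varphi$ in $(M,u)$, with witness $(\vec W,\vec w,\vec x')$, and let $n=|\vec X|\ge1$. Define a population $(M',\Pr)$ on the same endogenous variables as follows. A variable outside $\vec X$ always has its equation from the case $(M,u)$. For $Z\in\vec X$, the variable $U_Z$ is a fair coin. On heads, $Z$ has its equation from $(M,u)$, and on tails, it has the equation $Z=x'_Z$. The all-heads context $u^*$ gives the equations of $(M,u)$, so $\kappa(M',u^*,\varphi)=\kappa(M,u,\varphi)$.

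Let $\psi$ be $\vec X=\vec x$. By Lemma~\ref{lem:basic}(a), $\psi$ holds only in $u^*$, with or without the intervention $\vec W\gets\vec w$. In $u^*$ that intervention is idle and $\varphi$ holds. This gives CC2, and shows that $\doW\psi$ and $\doW(\varphi\wedge\psi)$ both have probability $2^{-n}$. In the all-tails context, $\doW\varphi$ fails by AC2(a$^m$). This gives CC1. So $\kappa(M',u^*,\varphi)$ contains a chancy variable. All chancy variables lie in $\vec X$, which proves (b).
\end{proof}

It follows that Definition~\ref{def:hp} can be recovered from the principle.

\begin{corollary}\label{cor:recover}
The modified HP causes of $\varphi$ in $(M,u)$ are exactly the minimal sets that meet $\kappa(M,u,\varphi)$ for every definition $\kappa$ satisfying CC.
\end{corollary}

\begin{proof}
A set that contains a cause has this property, by Theorem~\ref{thm:cc}. Suppose that $\vec X$ contains no cause. Let $\kappa$ return $\V-\vec X$ for $\varphi$ in cases with the equations of $(M,u)$, and all the variables otherwise. Then $\kappa$ satisfies (b), and hence CC, but $\kappa(M,u,\varphi)$ misses $\vec X$.
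\end{proof}

The theorem also bounds the dependence between two variables. Here the total variation distance between distributions $P$ and $Q$ is $\sum_s(P(s)-Q(s))^+$.

\begin{corollary}\label{cor:info}
Let $\kappa$ satisfy CC, and let $Y_1$ and $Y_2$ be variables in a population. Let $C(u)=\kappa(M,u,Y_1=y_1)\cap\kappa(M,u,Y_2=y_2)$, where $y_1$ and $y_2$ are the actual values in $u$. Then the distribution of $(Y_1,Y_2)$ is within $\Pr(C\ne\emptyset)$ of the product of its marginals in total variation, and
\[
I(Y_1;Y_2)\le \mathbb{E}\Big[\sum_{Z\in C(u)}h_Z(u)\Big].
\]
\end{corollary}

\begin{proof}
Apply (\ref{eq:main}) with $\vec W=\emptyset$ to $Y_1=y_1$ and $Y_2=y_2$. Keeping only the contexts with $C=\emptyset$ gives $\Pr(y_1,y_2)-\Pr(y_1)\Pr(y_2)\le\Pr(y_1,y_2,C\ne\emptyset)$. Summing positive parts gives the first claim. If $\Pr(y_1,y_2)>0$, then (\ref{eq:main}) and Jensen's inequality give
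\[
\log_2\frac{\Pr(y_1,y_2)}{\Pr(y_1)\Pr(y_2)}\le \mathbb{E}[\sigma\mid y_1,y_2].
\]
Averaging over $(y_1,y_2)$ gives the second claim.
\end{proof}

\section{Examples}\label{sec:examples}

By Theorem~\ref{thm:cc}, the modified definition satisfies CC if parts of causes are counted. So do the original and updated HP definitions, since every part of a modified HP cause is a cause according to both \citep[Theorem~2.3]{Halpern15}. The other definitions in Halpern's comparison do not.

\begin{example}\label{ex:fire}
Model the two forests by fair coins $L$ (lightning) and $A$ (arson), with $F_1=L\vee A$ and $F_2=L\wedge A$. Both forests burn with probability $1/4$, while the product of the marginals is $3/16$. They both burn only when $L=A=1$. In that context, the only but-for cause of $F_1=1$ is $F_1=1$ itself, which is not a cause of $F_2=1$. So the but-for definition violates CC, even for the empty intervention. The same argument applies to the active-route definition of \citet{Hitchcock01}, which holds off-path variables at their actual values. It also applies to the modified definition if only single-conjunct causes are counted.

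Now insert a counter $N=L+A$, and let $F_1=1$ iff $N\ge1$. This is the structure of the voting-machine example in \citep[Section~4]{Halpern15}. As noted there, neither $L=1$ nor $A=1$ is then a cause of $F_1=1$ according to the H-account of \citet{Hall07} or Pearl's causal beam definition. Since $N$ and $F_1$ are not causes of $F_2=1$, these two definitions also violate CC.
\end{example}

This example supports Halpern's suggestion that the everyday word ``cause'' often corresponds to a part of a cause. The next one shows how CC leads to holding variables at their actual values.

\begin{example}
In the rock-throwing story, Suzy and Billy throw at a bottle and Suzy's rock arrives first. The equations are $\mathit{SH}=\mathit{ST}$, $\mathit{BH}=\mathit{BT}\wedge\neg\mathit{SH}$, and $\mathit{BS}=\mathit{SH}\vee\mathit{BH}$, where the variables record who throws, who hits, and whether the bottle shatters. Suppose that Billy always throws and Suzy throws half the time. In the experiment $\mathit{BH}\gets0$, Suzy's throw is perfectly correlated with the shattering. Whenever both occur, the intervention is idle, since Billy's rock would not have hit anyway. As $\mathit{ST}$ is the only chancy variable, CC forces Suzy's throw to be a cause in the original story. It makes no such demand for Billy's throw, which is not part of any modified HP cause.
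\end{example}

\begin{example}
Neither bound in Corollary~\ref{cor:info} can be improved by a constant factor. Let $Y_1=U_{Y_1}$ be uniform on $n\ge2$ values. Let the equation for $Y_2$ be $Y_2=Y_1$ with probability $\epsilon$, and $Y_2=*$ otherwise, where $*$ is a new value. Under the modified definition, $C=\{Y_1\}$ in the first kind of context and $C=\emptyset$ in the second. The bounds are therefore $\epsilon$ and $\epsilon\log_2n$. The true values are $\epsilon(1-1/n)$ and $\epsilon\log_2n$.
\end{example}

\section{From actual causes to causal graphs}\label{sec:graphs}

Fix a set $O\subseteq\V$ of \emph{observed} variables, and call the others \emph{hidden}. Let $G$ be a graph on $O$ with directed and bidirected edges and no directed cycle. I write $\pa(Z)$ for the parents of $Z$, and $G[T]$ for the subgraph induced by $T$. The \emph{districts} of a graph are its connected components under bidirected edges.

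Let $v$ be the actual value of $O$ in context $u$, and let $Z\in O$. The \emph{direct causes} of $Z$ in $u$ are the parts of modified HP causes of $Z=v_Z$ in the case $(M_{O-\{Z\}\gets v},u)$, where the other observed variables are held at their actual values. Denote this set by $K_Z(u)$.

\begin{definition}
A context $u$ \emph{conforms} to $G$ if, for all distinct $Z,Z'\in O$,
\begin{itemize}
\item if $Z'\in K_Z(u)$, then $Z'\to Z$ is in $G$; and
\item if $K_Z(u)\cap K_{Z'}(u)$ contains a hidden variable, then $Z\leftrightarrow Z'$ is in $G$.
\end{itemize}
\end{definition}

By AC3, every member of $K_Z(u)$ other than $Z$ feeds into the equation for $Z$, either directly or through hidden variables only. So every context conforms to the ordinary causal graph of $M$ on $O$ (its latent projection). But a much sparser graph may do, since $G$ need only record the influences that actually operate.

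\subsection{The Markov condition}

\begin{theorem}\label{thm:markov}
Suppose that in a population, the contexts that conform to $G$ have probability at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] Let $\vec X,\vec Y,\vec W\subseteq O$ be disjoint, and suppose that $\vec W$ d-separates $\vec X$ from $\vec Y$ in $G$. Then the distribution of $(\vec X,\vec Y,\vec W)$ is within $\epsilon$, in total variation, of one in which $\vec X$ and $\vec Y$ are independent given $\vec W$.
\item[(b)] Suppose that $G$ has no bidirected edges, and let $q_Z(v)=\Pr([\pa(Z)\gets v](Z=v_Z))$. Let $\vec X\subseteq O$, and suppose that $\prod_{Z\in\vec X}q_Z(v)\ge\delta>0$ for all $v$ extending $\vec x$. Then the distribution of $O$ under $\vec X\gets\vec x$ is within $\epsilon/\delta$, in total variation, of the distribution giving each such $v$ probability $\prod_{Z\in O-\vec X}q_Z(v)$.
\end{enumerate}
\end{theorem}

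The proof is in Appendix~\ref{app:markov}. In (b) we can take $\delta=1$ if $\vec X=\emptyset$. So a single causal Bayesian network on $G$ approximates both the observations and the experiments, although conformity is assumed only in the unmanipulated population.

\subsection{Identifying causal effects}

Now suppose that every context conforms to $G$. Can the effect of an intervention be computed from $G$ and the observed distribution? The examples below use the following device.

Let $R_0$ and $R_1$ be hidden bits. A \emph{lookup} is an equation $Z=g+R_t$ for an observed bit $Z$, with addition mod 2. Here $g$ depends only on observed variables and $U_Z$. The index $t$ is a constant plus a sum of bits from distinct variables, each of which is either observed or a hidden variable without endogenous parents, other than $R_0$ and $R_1$. I always model a lookup with two further hidden variables $L_0$ and $L_1$, used only by $Z$, where $L_j=R_j$ if $t=j$ and $L_j=*$ otherwise. In the equation for $Z$, the term $R_t$ then stands for the value of whichever $L_j$ is not $*$. It is taken to be 0 if both are $*$, and 1 if neither is.

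\begin{lemma}\label{lem:lookup}
In every context, the bit $R_{1+t}$ that a lookup does not read is not a direct cause of $Z$.
\end{lemma}

\begin{proof}
Let $j$ be the actual value of $t$. Each variable occurring in $t$ is a cause of $Z$'s value by itself. Indeed, suppose that we change it so as to flip $t$. If we hold $L_{1+j}$ at its actual value, then the lookup returns 0, and if we hold $L_j$ at its actual value, then it returns 1. One of these choices changes $Z$. By AC3, a cause containing $R_{1+j}$ therefore contains no variable occurring in $t$. So $t=j$ under any witness for that cause. But then $R_{1+j}$ has no effect on $Z$ and can be dropped, contradicting AC3.
\end{proof}

\begin{example}
Let $Z$ be an observed coin and let $R_0,R_1$ be hidden coins. Let $X=R_Z$ and $Y=X+R_{1+Z}$ be observed. The ordinary causal graph has both $X\to Y$ and $X\leftrightarrow Y$, so it does not identify the effect of $X$ on $Y$. By Lemma~\ref{lem:lookup}, however, $X$ and $Y$ never have a hidden direct cause in common. Every context conforms to the graph with edges $Z\to X$, $Z\to Y$, and $X\to Y$. By Theorem~\ref{thm:markov}(b), adjusting for $Z$ gives the effect.
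\end{example}

One might now expect all of the usual theory to carry over. It does not.

\begin{example}\label{ex:front}
Let $H,R_0,R_1$ be hidden fair coins, and let the observed variables be
\[
X=H,\qquad N=R_X,\qquad Y=N+R_{1+H}.
\]
Since $X=H$, the two lookups always read different bits. So every context conforms to the front-door graph, with edges $X\to N\to Y$ and $X\leftrightarrow Y$. The observed distribution is uniform, so the front-door formula \citep{Pearl00} predicts that $\Pr([X\gets0](Y=0))=1/2$. The true value is $3/4$. When $H=1$, the intervention makes both lookups read $R_0$, so that $Y=0$. It thereby creates a common cause that is never present in the unmanipulated population.
\end{example}

The next theorem says exactly when this can happen. Let $\vec X$ and $\vec Y$ be disjoint nonempty subsets of $O$. Call a population \emph{admissible} if every context conforms to $G$ and every value of $O$ has positive probability. The effect of $\vec X$ on $\vec Y$ is \emph{identifiable from actual causes in $G$} if any two admissible populations with the same distribution on $O$ have the same distribution of $\vec Y$ under each intervention $\vec X\gets\vec x$. The observed variables may have arbitrary finite ranges.

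For $A\subseteq O$, the \emph{hull} $\hull{A}$ is the largest set $C\supseteq A$ such that every vertex of $C$ has both a directed path and a bidirected path to $A$ within $G[C]$. Paths of length zero are allowed. The hull is monotone in $A$. It can be computed in polynomial time: start with $T=O$, and repeatedly delete either all vertices with no directed path to $A$ in $G[T]$, or all vertices with no bidirected path to $A$ in $G[T]$. Let $D$ be the set of vertices that have a directed path to $\vec Y$ in $G[O-\vec X]$.

\begin{theorem}\label{thm:id}
The effect of $\vec X$ on $\vec Y$ is identifiable from actual causes in $G$ if and only if
\begin{description}
\item[ID1.] $\hull{A}\cap\vec X=\emptyset$ for every district $A$ of $G[D]$, and
\item[ID2.] $\hull{\{a,b\}}\cap\vec X=\emptyset$ for all $a,b\in D$.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:id}. It shows that when both conditions hold, the effect is given by the usual formula of \citet{TP02}. Condition ID1 alone is the classical criterion for an ordinary causal graph \citep{SP06,HV06}. So ID2 measures exactly what is lost by knowing only about actual causes. It follows from ID1 if $G[D]$ has just one district, and it holds if $G$ has no bidirected edges. In Example~\ref{ex:front}, $D=\{N,Y\}$ and ID1 holds, but $\hull{\{N,Y\}}$ contains $X$.

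\section{Comparison to other approaches}\label{sec:compare}

\citet{BV18} also derive a definition of actual causality from general principles. Their principles concern notions such as dependence and production within a single case, and not statistics. \citet{Beckers21} relates the HP definitions to notions of causal sufficiency. Lemma~\ref{lem:basic}(b) is a sufficiency property of that kind. It is also a version, for structural equations, of the hitting-set duality between contrastive and abductive explanations \citep{INAM20}.

For ordinary causal graphs, Reichenbach's principle follows from the Markov theorem \citep{Pearl00}. \citet{SA15} give information-theoretic versions, and \citet{JWK23} bound confounding in terms of the entropy of the confounder. These bounds involve common ancestors in a fixed graph, whether or not they play a role in a given case. Corollary~\ref{cor:info} counts a variable only in the cases where it is an actual cause of both events. \citet{BK22} bound bias by the proportion of confounded units. They postulate a latent indicator of confounding, given which the unconfounded units are free of bias. In Theorem~\ref{thm:markov}, the exceptional cases are defined from the equations, and nothing is assumed about independence within the remaining cases.

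Causal structure that varies from case to case is studied in work on context-specific independence \citep{BFGK96}, contingent Bayesian networks \citep{Milch05}, and context-specific causal graphs \citep{Rabel24}. \citet{THK19} show that such structure can make more effects identifiable. In these approaches, specified values of some variables switch edges on and off. Actual causes need not arise in this way, since changing a variable that is not a cause can change which variables are causes. In Example~\ref{ex:fire}, $A$ is not part of a cause of $F_1=1$ when $L=1$ and $A=0$, but it becomes one when $A=1$. Reimer's lemma makes it possible to handle such overlapping explanations.

Finally, for a set that is connected by bidirected edges, the hull is the \emph{hedge hull} of \citet{AEK22}. For other sets, they take the union of the hulls of the components. The hull used here can be larger, and ID2 depends on this difference. The parity construction in Appendix~\ref{app:id} builds on that of \citet{SP06}.

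\section{Conclusion}\label{sec:conclusion}

The modified HP definition was proposed because it is simple and does well on examples. I have shown that it can be recovered from a principle about correlations. I have also shown that, in finite recursive models with independent exogenous variables, it supports d-separation and a precisely delimited part of the theory of identification.

This does not end the debate about which definition is right. CC only requires that there be enough causes, so a definition that calls everything a cause satisfies it. It also has a price. Like the modified definition, it counts some switches and short circuits as causes, and anyone who rejects those verdicts on the basis of the equations alone must reject some instance of CC. Such verdicts are often handled by appeal to normality \citep{HH15}. Inequality~(\ref{eq:main}) suggests a reason to care about abnormal causes: a strong correlation requires common causes whose exogenous inputs, taken together, are improbable.

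I leave two questions open. The first is whether Theorem~\ref{thm:id} has an approximate version whose error, like that in Theorem~\ref{thm:markov}, does not depend on the number of hidden variables. The second concerns the original and updated HP definitions. Conformity in their sense implies conformity in the sense used here, so ID1 and ID2 remain sufficient. I do not know whether ID2 remains necessary.

\appendix

\section{Proof of Lemma~\ref{lem:overlap}}\label{app:overlap}

For $E,F\subseteq\{0,1\}^n$, let $E\Box F$ be the set of points at which $E$ and $F$ have disjoint certificates. Let $\bar F$ be obtained by complementing all coordinates of each point of $F$. \citet{Reimer00} proved that
\begin{equation}\label{eq:reimer}
|E\Box F|\le|E\cap\bar F|;
\end{equation}
see also \citep[Proposition~1.2]{BG13}. I apply this using the folding argument of \citet{BF87} and Reimer, keeping track of the coordinates on which two samples agree.

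For $E,F\subseteq\Omega$, let $\Gamma(E,F)$ consist of the pairs $(u,u')$ such that $E$ and $F$ have certificates $S$ and $S'$ at $u$ with $u_i=u'_i$ for all $i\in S\cap S'$. I claim that
\begin{equation}\label{eq:fold}
(\mu\times\mu)(\Gamma(E,F))\le\mu(E)\mu(F).
\end{equation}
Partition $\Omega\times\Omega$ into classes by fixing the unordered pair $\{u_i,u'_i\}$ for every $i$. All pairs in a class have the same probability. Fix a class, and let $J$ be the set of coordinates where the two values differ. The choice of $u$ identifies the class with $\{0,1\}^J$, and $u'$ is then the complement of $u$. Restrict $E$ and $F$ to this cube. If $(u,u')\in\Gamma(E,F)$, then $S\cap J$ and $S'\cap J$ are disjoint certificates in the cube, so $u\in E\Box F$. Also, $(u,u')\in E\times F$ iff $u\in E\cap\bar F$. By (\ref{eq:reimer}), the class has at most as many pairs in $\Gamma(E,F)$ as in $E\times F$. Summing over classes proves (\ref{eq:fold}).

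Now let $u^2,\ldots,u^k$ be independent samples from $\mu$. Let $H_j$ be the random set of points $u$ at which $E_1,\ldots,E_j$ have certificates $S_1,\ldots,S_j$ such that
\[
u_i=u^l_i\quad\text{whenever } 2\le l\le j\text{ and } i\in S_l\cap(S_1\cup\cdots\cup S_{l-1}).
\]
Thus $H_1=E_1$. If $j\ge2$ and $u\in H_j$, then $S_1\cup\cdots\cup S_{j-1}$ certifies $H_{j-1}$ at $u$, because the same certificates work at every point that agrees with $u$ on this union. So $(u,u^j)\in\Gamma(H_{j-1},E_j)$. Since $H_{j-1}$ does not depend on $u^j$, (\ref{eq:fold}) gives $\mathbb{E}\,\mu(H_j)\le\mu(E_j)\,\mathbb{E}\,\mu(H_{j-1})$. Hence $\mathbb{E}\,\mu(H_k)\le\prod_j\mu(E_j)$.

For $u\in B$, the given certificates $S_j(u)$ require agreement at coordinate $i$ with exactly $(m_i(u)-1)^+$ of the samples. So $u\in H_k$ with probability at least $\prod_i\mu_i(u_i)^{(m_i(u)-1)^+}$. Multiplying by $\mu(u)$ and summing over $B$ completes the proof. \qed

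\section{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

I begin with some notation that is also used in the next proof. The letters $v$ and $v'$ denote settings of all of $O$. For $Z\in O$, let $f_Z(v,u)$ be the value of $Z$ in context $u$ when $O-\{Z\}$ is set as in $v$. Since idle interventions change nothing, we have:
\begin{quote}
(F) If $v$ is the value of $O$ in context $u$ under an intervention on $\vec X\subseteq O$, then $f_Z(v,u)=v_Z$ for all $Z\in O-\vec X$.
\end{quote}
Define
\[
E_Z(v)=\{u: f_Z(v',u)=v_Z\text{ for all } v'\text{ that agree with } v\text{ on }\pa(Z)\}.
\]
For $T\subseteq O$, let $E_T(v)=\bigcap_{Z\in T}E_Z(v)$. Let $E^*_T(v)\subseteq E_T(v)$ consist of the contexts at which the events $E_Z(v)$, $Z\in T$, have certificates $S_Z$ such that $S_Z\cap S_{Z'}=\emptyset$ whenever $Z\ne Z'$ and $Z\leftrightarrow Z'$ is not in $G$. Both $E_T(v)$ and $E_T^*(v)$ depend on $v$ only through $T$ and its parents.

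\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] If $u$ conforms to $G$ and $O$ has actual value $v$ in $u$, then $u\in E^*_O(v)$.
\item[(b)] Let $T$ be partitioned into $T_1,\ldots,T_k$, with no bidirected edge between different parts. Then $\mu(E^*_T(v))\le\prod_j\mu(E^*_{T_j}(v))$ for every product distribution $\mu$ with full support.
\item[(c)] Suppose that $v$ and $v'$ agree outside $T$, and that for each $Z\in T$ there is a context $u^Z\in E_Z(v)$ with $f_Z(v',u^Z)=v'_Z$. Then $v=v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $S_Z=(K_Z(u)-O)\cup\{Z\}$. Apply Lemma~\ref{lem:basic}(b) in the model $M_{O-\{Z\}\gets v}$, with $K=K_Z(u)$ and the intervention $O-\{Z\}\gets v'$, where $v'$ agrees with $v$ on $\pa(Z)$. By the first clause of conformity, this intervention changes no variable in $K$. So $S_Z$ certifies $E_Z(v)$ at $u$. The second clause gives the required disjointness.

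(b) At a context in $E_T^*(v)$, the set $\bigcup_{Z\in T_j}S_Z$ certifies $E^*_{T_j}(v)$. These $k$ sets are disjoint, so Lemma~\ref{lem:overlap} applies with all weights equal to 1.

(c) Use induction along a topological order of $G$. If $Z\in T$ and the two settings agree on $\pa(Z)$, then $v'_Z=f_Z(v',u^Z)=v_Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
Let $g_Z(v,u)$ be the value of $Z$ in context $u$ under $\pa(Z)\gets v$. By (F), if $u\in E_Z(v)$, then $g_Z(v,u)=v_Z$.

For (a), let $T$ consist of $\vec X\cup\vec Y\cup\vec W$ and all its ancestors in $G$. Let $T_1,\ldots,T_k$ be the districts of $G[T]$. Draw independent contexts $u^1,\ldots,u^k$ from $\Pr$, and generate values for $T$ in topological order by the rule $v_Z=g_Z(v,u^j)$ for $Z\in T_j$. The resulting distribution is
\[
P'(v_T)=\prod_j\Pr\big(g_Z(v,\cdot)=v_Z\text{ for all } Z\in T_j\big).
\]
Its $j$th factor involves only $T_j\cup\pa(T_j)$. By the augmentation criterion of \citet{Richardson03}, the assumed d-separation means that $\vec W$ separates $\vec X$ from $\vec Y$ in the undirected graph on $T$ obtained by making each $T_j\cup\pa(T_j)$ a clique. Since $P'$ factorizes over these cliques, $\vec X$ and $\vec Y$ are independent given $\vec W$ under $P'$. By Lemma~\ref{lem:tools}(a) and (b),
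\[
\Pr(T=v_T\text{ and the context conforms})\le\Pr(E_T^*(v))\le P'(v_T).
\]
So the distribution of $T$ is within $\epsilon$ of $P'$, and the same holds for the marginals on $\vec X\cup\vec Y\cup\vec W$.

For (b), let $r(v)=\Pr(E^*_O(v))$, $q(v)=\prod_{Z\in O}q_Z(v)$, and $q_{\vec X}(v)=\prod_{Z\in\vec X}q_Z(v)$. Then $q$ is a probability distribution. By Lemma~\ref{lem:tools}(a) and (b), $\sum_vr(v)\ge1-\epsilon$ and $r\le q$. Let $P_{\vec x}$ be the distribution of $O$ under $\vec X\gets\vec x$, and let $v$ extend $\vec x$. By (F) and Lemma~\ref{lem:tools}(c), the intervention produces $v$ in every context in $E_{O-\vec X}(v)$. Applying Lemma~\ref{lem:tools}(b) to the partition of $O$ into $O-\vec X$ and singletons gives $r(v)\le q_{\vec X}(v)P_{\vec x}(v)$. Therefore
\[
\sum_{v\text{ extending }\vec x}\Big(\frac{q(v)}{q_{\vec X}(v)}-P_{\vec x}(v)\Big)^+\le\sum_{v\text{ extending }\vec x}\frac{q(v)-r(v)}{q_{\vec X}(v)}\le\frac{\epsilon}{\delta}.\qedhere
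\]
\end{proof}

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

\subsection{Sufficiency}

Fix an admissible population, and let $P$ be its distribution on $O$. The idea is to show that the certificates supplied by conformity continue to exist under certain interventions.

Call $T\subseteq O$ \emph{good} if, for each fixed setting of $O-T$, the events $E^*_T(v)$ cover all contexts as $v_T$ varies. By Lemma~\ref{lem:tools}(c), the larger events $E_T(v)$ are disjoint as $v_T$ varies. So if $T$ is good, then $E_T(v)=E^*_T(v)$, and these events partition the contexts. Let $Q_T(v)=\Pr(E_T(v))$. By Lemma~\ref{lem:tools}(a), $O$ is good and $Q_O=P$. In particular, $Q_T\ge P>0$ for all $T$.

\begin{lemma}\label{lem:good}
Suppose that $T$ is good.
\begin{enumerate}
\item[(a)] If $T'\subseteq T$ is closed under taking parents in $G[T]$, then $T'$ is good, and $Q_{T'}$ is obtained by summing $Q_T$ over the values of $T-T'$.
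\item[(b)] If $T$ is partitioned into $T_1$ and $T_2$ with no bidirected edge between them, then $T_1$ and $T_2$ are good. Moreover, for each $v$, the events $E_{T_1}(v)$ and $E_{T_2}(v)$ depend on disjoint sets of exogenous variables.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $E_T^*(v)\subseteq E^*_{T'}(v)$, and the second event does not depend on the values of $T-T'$. So $T'$ is good. Each cell of its partition is the union of the corresponding cells for $T$, which gives the formula.

(b) Fix the values outside $T$, and let $\mu$ be any product distribution with full support. By Lemma~\ref{lem:tools}(c), the rectangles $E^*_{T_1}(v)\times E^*_{T_2}(v)$ are disjoint as $v_T$ varies. Together with Lemma~\ref{lem:tools}(b), this gives
\[
1=\sum_{v_T}\mu(E^*_T(v))\le\sum_{v_T}\mu(E^*_{T_1}(v))\,\mu(E^*_{T_2}(v))\le1.
\]
So equality holds term by term, and the rectangles cover all pairs of contexts.

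To see that $T_1$ is good, take a context $u$ and a setting of $O-T_1$. Let $v$ be the value of $O$ in $u$ when $O-T_1$ is given this setting. Since $P(v)>0$, there is a context $u'$ in which $v$ is the actual value of $O$. The pair $(u,u')$ lies in the rectangle of some $\tilde v$ that agrees with $v$ outside $T$. By (F), $f_Z(v,u)=v_Z$ for $Z\in T_1$, and $f_Z(v,u')=v_Z$ for $Z\in T_2$. So $\tilde v=v$ by Lemma~\ref{lem:tools}(c), and hence $u\in E^*_{T_1}(v)$. The argument for $T_2$ is the same.

The termwise equality now reads
\[
\mu(E_{T_1}(v)\cap E_{T_2}(v))=\mu(E_{T_1}(v))\,\mu(E_{T_2}(v)).
\]
The rest is a degree count, as in the fundamental theorem of finite factored sets \citep{Garrabrant21}. Parametrize $\mu$ by the probabilities of all but one value of each $U_Z$. The equality holds on an open set of parameters, so it is a polynomial identity. For any event $E$, the polynomial $\mu(E)$ has degree at most 1 in the parameters of $U_Z$. It has degree exactly 1 if $E$ depends on $U_Z$, as is seen by evaluating it at point masses. If both events depended on $U_Z$, then the right side would have degree 2 in these parameters, which is impossible.
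\end{proof}

I next show that $Q_{T_1}$ in part (b) can be computed from $Q_T$. Fix a topological order of $G$, and let $T^i$ consist of the first $i$ elements of $T$. By (a), $T^i$ is good and $Q_{T^i}$ is a sum of values of $Q_T$. By (b), $Q_{T^i}=Q_{T^i\cap T_1}Q_{T^i\cap T_2}$. Telescoping gives
\[
Q_{T_1}=\prod_{i\,:\,\text{the $i$th element of $T$ is in $T_1$}}Q_{T^i}/Q_{T^{i-1}}.
\]
Each step in the computation of a hull is of the kind considered in (a) or (b). It follows that every hull $C$ is good, and that $Q_C$ is given in terms of $P$ by a formula depending only on $G$.

Now assume ID1 and ID2. If $A\subseteq D$ and $\hull{A}$ misses $\vec X$, then $\hull{A}\subseteq D$, since every vertex of $\hull A$ has a directed path to $\vec Y$ avoiding $\vec X$. Let $D_1,\ldots,D_k$ be the districts of $G[D]$. By ID1, $\hull{D_j}=D_j$. So each $D_j$ is good, and $Q_{D_j}$ is determined by $P$.

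I claim that for each $v$, the events $E_{D_j}(v)$ depend on pairwise disjoint sets of exogenous variables. Suppose that $E_{D_i}(v)$ and $E_{D_j}(v)$ both depend on $U_Z$, where $i\ne j$. Then there are two contexts differing only at $U_Z$ such that one is in $E_{D_i}(v)$ and the other is outside $E_a(v)$ for some $a\in D_i$. These two contexts show that $E_B(v)$ depends on $U_Z$ for every $B$ with $a\in B\subseteq D_i$. Choose $b\in D_j$ in the same way, and let $C=\hull{\{a,b\}}$. By ID2, $C\subseteq D$. Every vertex of $C$ has a bidirected path to $a$ or $b$ within $C$, so $C\subseteq D_i\cup D_j$. Both $E_{C\cap D_i}(v)$ and $E_{C\cap D_j}(v)$ depend on $U_Z$. Since $C$ is good, this contradicts Lemma~\ref{lem:good}(b), and the claim follows.

Let $v$ extend $\vec x$. All parents of $D$ lie in $D\cup\vec X$. So by (F) and Lemma~\ref{lem:tools}(c), the intervention $\vec X\gets\vec x$ gives $D$ the value $v_D$ in every context in $E_D(v)$. By the claim,
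\begin{equation}\label{eq:id}
\Pr([\vec X\gets\vec x](D=v_D))\ge\Pr(E_D(v))=\prod_jQ_{D_j}(v).
\end{equation}
Write $Q_{D_j}$ as the product of the ratios $Q_{D_j^i}/Q_{D_j^{i-1}}$. Each ratio depends only on the $i$th element of $D_j$ and on earlier variables in $D\cup\vec X$. By Lemma~\ref{lem:good}(a), it sums to 1 over the values of that element. Summing in reverse topological order shows that the right side of (\ref{eq:id}) sums to 1 over $v_D$. Hence equality holds in (\ref{eq:id}). Since $\vec Y\subseteq D$, the effect is determined by $P$.

\subsection{Necessity}

If ID1 fails, let $A$ be a district that violates it. If ID1 holds and ID2 fails, let $A=\{a,b\}$ violate ID2; then $a\ne b$, because hulls are monotone. In both cases, $A\subseteq D$ and $C=\hull{A}$ meets $\vec X$. I construct two admissible populations that have the same observed distribution but differ under $\vec X\gets\vec 0$. All sums of bits are mod 2.

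Each $c\in C-A$ carries a \emph{signal} bit $s_c$, and each $c\in D$ carries an \emph{output} bit $p_c$. The value of an observed variable is the tuple of bits that it carries. A variable that carries neither is an independent fair coin.

\paragraph{Signals.}
For $c\in C-A$, let $d(c)$ be the next vertex on a shortest directed path from $c$ to $A$ in $G[C]$. Let $e(c)$ be the next vertex on a shortest bidirected path from $c$ to $A$ in $G[C]$. Introduce a hidden fair coin $H_c$ for each $c\in C-A$, and write $H_c=0$ for $c\in A$. For $c\in C$, let $t_c$ abbreviate the expression
\[
t_c=H_c+\sum_{c'\,:\,e(c')=c}H_{c'}+\sum_{c'\,:\,d(c')=c}s_{c'}.
\]
The equation for the signal of $c\in C-A$ is $s_c=t_c$. In $\sum_{c\in C}t_c$, each coin occurs twice and each signal once. So, identically,
\[
\tau:=\sum_{c\in A}t_c=\sum_{c\in C-A}(s_c+t_c).
\]
Thus $\tau=0$ when there is no intervention, while $\tau=\sum_{c\in C\cap\vec X}t_c$ under $\vec X\gets\vec0$.

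Without intervention, the signals are a linear function of the coins $H_c$. If all signals are 0, then $H_c=\sum_{e(c')=c}H_{c'}$ for all $c\in C-A$. All coins are then 0, by induction from the leaves of the forest defined by $e$. So this linear function is a bijection, and the signals are uniformly distributed.

Let $c^*$ be the last element of $C\cap\vec X$ in topological order. Choose the coins so that, without intervention, $s_{c^*}=1$ and all other signals are 0. The intervention $\vec X\gets\vec0$ changes no signal before $c^*$. So it gives $t_{c^*}=1$, and $t_c=0$ for all other $c\in C\cap\vec X$. Hence, under the intervention, $\tau=1$ with some probability $\theta>0$.

\paragraph{Outputs.}
For $c\in D-\vec Y$, let $o(c)$ be the next vertex on a shortest directed path from $c$ to $\vec Y$ in $G[D]$. For $c\in D$, let
\[
p_c=U_c+r_c+\sum_{c'\,:\,o(c')=c}p_{c'}.
\]
Here $U_c$ is a bit that is 1 with probability $1/4$, and $r_c=0$ for $c\notin A$. For $c\in A$, the term $r_c$ is specified below, and involves only signals and hidden variables.

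Because of the bits $U_c$, the observed distribution is positive. It is determined by the joint distribution of the signals and the vector $r=(r_c)_{c\in A}$. Since $D\cap\vec X=\emptyset$, we have $\sum_{c\in\vec Y}p_c=\sum_{c\in D}U_c+\sum_{c\in A}r_c$ under the intervention, so
\[
\mathbb{E}\,(-1)^{\sum_{c\in\vec Y}p_c}=2^{-|D|}\beta,\qquad\text{where }\beta=\mathbb{E}\,(-1)^{\sum_{c\in A}r_c}.
\]
It therefore suffices to give two choices of $r$ for which all contexts conform to $G$, which yield the same distribution of $(s,r)$ without intervention, and which yield different values of $\beta$ under $\vec X\gets\vec0$.

\paragraph{The case where ID1 fails.}
Take a spanning tree of bidirected edges in $G[A]$, and put a new hidden fair coin on each edge. Let $m_c$ be the sum of the coins on the edges at $c$. Then $(m_c)_{c\in A}$ is uniform on the vectors with sum 0. Let $r_c=m_c$ in the first population, and $r_c=m_c+t_c$ in the second.

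Without intervention $\tau=0$, so in both populations $r$ is uniform on the vectors with sum 0 and independent of the signals. Under the intervention, $\beta=1$ in the first population and $\beta=1-2\theta$ in the second. Each equation uses only parents in $G$, its own exogenous variable, and hidden coins. Each hidden coin is used only by the two ends of one bidirected edge. So every context conforms.

\paragraph{The case where ID1 holds and ID2 fails.}
Introduce hidden fair coins $R_0$ and $R_1$. In the first population, let $r_a=R_0$ and $r_b=R_1$. In the second, use the lookups $r_a=R_{t_a}$ and $r_b=R_{1+t_b}$.

Without intervention $t_a=t_b$, so in both populations $(r_a,r_b)$ is uniform and independent of the signals. Under the intervention, $\beta=0$ in the first population. In the second, the two lookups read the same coin exactly when $\tau=1$, so $\beta=\theta$.

Conformity in the first population is checked as in the previous case, since $R_0$ and $R_1$ are each used by only one variable. In the second, the only additional hidden variables that two observed variables could share are $R_0$ and $R_1$, which are used by $a$ and $b$. In every context $t_a=t_b$, so Lemma~\ref{lem:lookup} shows that neither is a direct cause of both. Thus every context conforms, and the proof is complete. \qed

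\end{document}
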